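# Logarithmically Many Exchanges Suffice on Average in Randomly Perturbed Nonlinear Chebyshev Approximation

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

In linear Chebyshev approximation with $n$ parameters, optimality is certified by a "zero in the convex hull" condition on at most $n+1$ points; see [4] and the survey [11]. Andreassen and Watson [1] asked how much of this survives when the family and the constraints are nonlinear and very little else is assumed. They found that the condition remains necessary. Under further hypotheses it is sufficient for a *weak local best approximation*, one from which there is no open cone of descent directions. Two questions remain. How quickly can the points in their condition be found? And how many points does it take to certify a true best approximation?

The usual way of finding the points is to solve the problem on a finite set, adjoin a point where the solution is worst, and repeat. This exchange method is the first algorithm of Remez [4]. It is also the method of Cheney and Goldstein [5] and Kelley [13] in convex programming, and of Blankenship and Falk [3] in semi-infinite programming. The standard packing argument gives $O(\varepsilon^{-n})$ steps for accuracy $\varepsilon$ [14]. The fast rates known to us for exchange methods rest on the Haar condition [4], or on smoothness in the independent variable and nondegeneracy of the solution [12, 17]. Still [19] gives rates for prescribed grids, and generic nondegeneracy is known for semialgebraic problems [8]. Convex problems can be solved at a linear rate by other methods [15].

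We show that the unmodified method needs only $O(\log(1/\varepsilon))$ steps on average after a small random perturbation of the problem. This is a smoothed analysis in the sense of Spielman and Teng [18]. We assume Lipschitz gradients in the parameters, a compact convex parameter set, and a multiplier bound or an error bound for the constraints. In the independent variable only continuity is required. There is no Haar condition, and the error need not be convex in the parameters. The results are as follows.

* Add a random linear term of size $\sigma$ to the objective. If each finite problem is solved only to the extent of satisfying the condition of [1], the mean number of steps is $O(\sigma^{-n}\log(1/\varepsilon))$. If each is solved globally, it is $O(\sigma^{-n/2}\log(1/\varepsilon))$, and this many points certify the optimal value to within $\varepsilon$ (Theorem 1).
* Both bounds are sharp in $\sigma$ and $\varepsilon$ over the class of problems considered, when $\sigma$ is small and $\varepsilon\le\sigma^4$. The second cannot be improved by any way of choosing the points (Theorem 2).
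* A logarithmic bound also holds when the objective is left alone and the function and the family are perturbed from a sufficiently rich finite-dimensional space, provided the function is not in the family (Theorem 3).
* For subanalytic data, the logarithmic bound holds for almost every individual perturbation. For general data it does so with an extra factor $(\log\log(1/\varepsilon))^2$ (Theorem 4).

The bounds count exchanges. They do not count the work of solving the finite problems, which can be hard (compare [10]), and their constants grow at least exponentially with $n$. Some perturbation is necessary, and an example will show that perturbing the function alone is not enough.

Let $X$ be a compact metric space, let $B$ be the closed Euclidean unit ball of $\mathbb R^n$, and let $A\subset B$ be compact and convex. Let $r(x,\alpha)=f(x)-\phi(x,\alpha)$ and $p_j(x,\alpha)$, $j=1,\dots,m$, be continuous on $X\times B$ and differentiable in $\alpha$. We suppose that these functions and their gradients in $\alpha$ are bounded by $L\ge1$, and that the gradients are $L$-Lipschitz in $\alpha$. The feasible set
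$$\Omega=\{\alpha\in A\mid p_j(x,\alpha)\ge0,\ j=1,\dots,m,\ x\in X\}$$
is assumed nonempty. An equality constraint is written as two inequalities. For $|c|\le1$, the problem is to find $\alpha\in\Omega$ attaining
$$V=\min_{\alpha\in\Omega}\big(\|r(\alpha)\|+c\cdot\alpha\big),\qquad \|r(\alpha)\|=\max_{x\in X}|r(x,\alpha)|. \tag{1.1}$$
The Chebyshev problem is the case $c=0$. A solution of (1.1) has error within $2|c|$ of the least possible.

For a nonempty finite set $Y\subset X$, let $\Omega_Y$ and $V_Y$ be defined with $Y$ in place of $X$. Then $V_Y\le V$, and we call $Y$ an *$\varepsilon$-reference* if $V_Y\ge V-\varepsilon$. Fix $\mu\ge1$, put $p_0=0$, and define
$$\nu(\alpha)=\max_{0\le j\le m,\ x\in X}\big(-p_j(x,\alpha)\big),\qquad F(\alpha)=\|r(\alpha)\|+c\cdot\alpha+\mu\nu(\alpha).$$
Let $F_Y$ be defined like $F$, with both maxima over $x$ restricted to $Y$.

**DEFINITION 1.** A *run* is a finite or infinite sequence of nonempty finite sets $Y_1\subset Y_2\subset\cdots\subset X$ and points $\alpha_k\in\Omega_{Y_k}$ such that
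$$F(\alpha_k)-F_{Y_{k+1}}(\alpha_k)\le e_k/2,\qquad\text{where } e_k=F(\alpha_k)-F_{Y_k}(\alpha_k). \tag{1.2}$$

The *gap* $e_k$ is the amount by which $Y_k$ underestimates $\|r(\alpha_k)\|$, plus $\mu$ times the constraint violation. Condition (1.2) is met by adjoining a point of largest residual and a point of largest violation. It also allows these maxima to be found inexactly.

**DEFINITION 2.** A run is *global* if each $\alpha_k$ attains $V_{Y_k}$. Whenever we consider global runs, we assume the error bound
$$(L+1)\operatorname{dist}(\alpha,\Omega)\le\mu\,\nu(\alpha),\qquad\alpha\in A. \tag{1.3}$$
A run is *stationary* if, for each $k$, there is a function
$$\mathcal L(\alpha)=\sum_i\lambda_i\theta_i\,r(x_i,\alpha)+c\cdot\alpha-\sum_i\mu_i\,p_{j_i}(x_i',\alpha)$$
such that
$$\nabla\mathcal L(\alpha_k)\cdot(\alpha-\alpha_k)\ge0,\qquad\alpha\in A. \tag{1.4}$$
Here the sums are finite, $x_i,x_i'\in Y_k$, $\theta_i=\pm1$, and
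$$\theta_ir(x_i,\alpha_k)=\max_{x\in Y_k}|r(x,\alpha_k)|,\quad p_{j_i}(x_i',\alpha_k)=0,\quad \lambda_i,\mu_i\ge0,\quad\sum\lambda_i=1,\quad\sum\mu_i\le\mu.$$

*Remark 1.* For $c=0$ and $\alpha_k$ interior to $A$, (1.4) is the condition of [1] on the set $Y_k$, with bounded multipliers. Thus the iterates of a stationary run need not even be local best approximations. When $e_k\le\varepsilon$, the point $\alpha_k$ violates the constraints on $X$ by at most $\varepsilon$, and the points $x_i$ are extremal on $X$ to within $\varepsilon$.

*Remark 2.* If $m=0$, the conditions involving $\mu$ are empty. If the $p_j$ are concave in $\alpha$ and all are at least $a>0$ at some point of $A$, then (1.3) and the multiplier bound hold with $\mu=\max\{1,2(L+1)/a\}$.

We consider two perturbations, each of size $\sigma\le1$. In the first, $c$ is random. In the second, $c=0$ and $r$ is replaced throughout by
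$$r^g(x,\alpha)=r(x,\alpha)+\psi(x)\cdot\Big(g_0+\sum_{j=1}^n\alpha_jg_j\Big), \tag{1.5}$$
where $\psi:X\to\mathbb R^d$ is continuous, $|\psi|\le1$, and $g=(g_0,\dots,g_n)\in\mathbb R^{d(n+1)}$ is random with $|g|\le\sigma$.

For either kind of run, $N(\varepsilon)$ denotes the supremum, over all runs of that kind, of the number of indices $k$ with $e_k>\varepsilon$. All choices in a run may therefore depend on the perturbation. A bound on $\mathbb E\,N(\varepsilon)$ means that $N(\varepsilon)$ is majorized by a Borel function whose mean satisfies that bound. Finally, $C_n$ denotes positive constants depending only on $n$, $\omega_n=\operatorname{vol}B$, and $\Lambda=(L+1)(1+\mu)$.

## 2. THE COUNTING PROBLEM

Call a function
$$h(\alpha)=\theta\,r(x,\alpha)+c\cdot\alpha-\mu\,p_j(x',\alpha),\qquad\theta=\pm1,\quad x,x'\in X,\quad0\le j\le m,$$
a *cut*. Then $F$ is the maximum of all cuts, and $F_Y$ is the maximum of those with $x,x'\in Y$. Under either perturbation, the gradients of the cuts are bounded by $\Lambda$ and are $\Lambda$-Lipschitz, and $e_k\le\Lambda$.

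Given a run, choose a cut $h_k$ with $x,x'\in Y_{k+1}$ and $h_k(\alpha_k)=F_{Y_{k+1}}(\alpha_k)$. The *class of $\varepsilon$* is the set of $k$ with $\varepsilon<e_k\le3\varepsilon/2$. Put $\tau=0$ for a global run and $\tau=\Lambda$ for a stationary run.

**LEMMA 1.** *If $k$ belongs to the class of $\varepsilon$, then*
$$F(\alpha)\ge F(\alpha_k)-3\varepsilon/2-\tau|\alpha-\alpha_k|^2,\qquad\alpha\in A, \tag{2.1}$$
$$(F-h_k)(\alpha_k)\le3\varepsilon/4. \tag{2.2}$$
*If $i>k$ belongs to the same class, then*
$$(F-h_k)(\alpha_i)-(F-h_k)(\alpha_k)\ge\varepsilon/4. \tag{2.3}$$
*For each $\varepsilon_0>0$, the number of indices with $e_k>\varepsilon_0$ is bounded in terms of $n,\Lambda,\varepsilon_0$.*

*Proof.* The objective is $(L+1)$-Lipschitz, so (1.3) gives $F\ge V$ on $A$. For a global run we therefore have
$$F\ge V\ge V_{Y_k}=F(\alpha_k)-e_k\quad\text{on }A. \tag{2.4}$$
For a stationary run, $\mathcal L\le F$ and $\mathcal L(\alpha_k)=F(\alpha_k)-e_k$. Since $\nabla\mathcal L$ is $\Lambda$-Lipschitz, (1.4) gives $\mathcal L(\alpha)\ge\mathcal L(\alpha_k)-\Lambda|\alpha-\alpha_k|^2$ on $A$. This proves (2.1) in both cases.

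Inequality (2.2) follows from (1.2). For $i>k$ we have $h_k\le F_{Y_i}$, so $(F-h_k)(\alpha_i)\ge e_i>\varepsilon$. This gives (2.3).

Finally, $F-h_k$ is $2\Lambda$-Lipschitz. By (2.3), the points in the class of $\varepsilon$ are at least $\varepsilon/(8\Lambda)$ apart. Boundedly many classes cover the gaps in $(\varepsilon_0,\Lambda]$. ∎

By (2.4), the set $Y_k$ of a global run is an $e_k$-reference.

Our aim is to bound the mean size of a class independently of $\varepsilon$. To each index we will assign a region in the space of points and slopes, with volume at least a constant times $\varepsilon^n$. These regions will be disjoint, and will lie in a set of mean volume $O(\varepsilon^n)$. They are built from functional versions of Macbeath regions. The use of such regions for packing goes back to Ewald, Larman and Rogers [9], and their relation to polarity is exploited by Arya, Arya, da Fonseca and Mount [2].

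We need three classical inequalities, due to John, to Blaschke and Santaló, and to Rogers and Shephard (see [16]). If $M$ is a convex body symmetric about $0$, with polar $M^\circ$, and $S$ is any convex body, then
$$n^{-n/2}\omega_n^2\le\operatorname{vol}M\,\operatorname{vol}M^\circ\le\omega_n^2,\qquad\operatorname{vol}(S-S)\le4^n\operatorname{vol}S. \tag{2.5}$$
For a convex function $u:\mathbb R^n\to\mathbb R$, let $\partial_\delta u(\alpha)$ be the set of slopes of those affine minorants of $u$ whose value at $\alpha$ is at least $u(\alpha)-\delta$.

**LEMMA 2.** *If $u$ is convex and $R$-Lipschitz on $\mathbb R^n$, then for every $\delta>0$*
$$\int_{\mathbb R^n}\big(\operatorname{vol}\partial_\delta u(\alpha)\big)^2\,d\alpha\le8^n\omega_n^3R^n\delta^n.$$

*Proof.* Let $u^*$ be the convex conjugate, which is finite only within $RB$. Put
$$E(\alpha,q)=u(\alpha)+u^*(q)-\alpha\cdot q\ge0.$$
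Then $q\in\partial_\delta u(\alpha)$ if and only if $E(\alpha,q)\le\delta$. For $a$ in the domain of $u^*$, define
$$T(a)=\{\alpha\mid E(\alpha,a)\le\delta\},\qquad M(a)=\{y\mid u^*(a+y)+u^*(a-y)-2u^*(a)\le2\delta\}.$$
The set $M(a)$ is compact, convex and symmetric.

If $\alpha\in T(a)$ and $y\in M(a)$, then $E(\alpha,a+y)+E(\alpha,a-y)\le4\delta$. Both terms are nonnegative, so their difference satisfies
$$|u^*(a+y)-u^*(a-y)-2\alpha\cdot y|\le4\delta.$$
Hence $|(\alpha-\alpha')\cdot y|\le4\delta$ for all $\alpha,\alpha'\in T(a)$. If $M(a)$ has positive volume, (2.5) gives
$$\operatorname{vol}T(a)\operatorname{vol}M(a)\le(4\delta)^n\omega_n^2.$$

The integral in the lemma is the measure of the set of triples $(\alpha,q,q')$ with $q,q'\in\partial_\delta u(\alpha)$. Write $q=a+y$ and $q'=a-y$, so that $dq\,dq'=2^n\,da\,dy$. For every such triple, $\alpha\in T(a)$ and $y\in M(a)$. Integrating first over $(\alpha,y)$ and then over $a\in RB$ gives the result. ∎

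We now describe the counting problem abstractly. Let $\mathcal H$ be a nonempty, uniformly bounded family of functions on $B$ whose gradients are bounded by $\Gamma\ge1$ and are $\Gamma$-Lipschitz. Let $\Phi=\sup\mathcal H$, and let $A_0\subset B$ be compact and nonempty. Fix
$$0<\sigma\le1,\qquad0\le\tau\le\Gamma,\qquad0<\delta\le1,\qquad K\ge1.$$

**DEFINITION 3.** A *chain for $c$*, where $|c|\le\sigma$, is a sequence $(\alpha_k,h_k)\in A_0\times\mathcal H$ such that

(i) $\Phi(\alpha)+c\cdot\alpha\ge\Phi(\alpha_k)+c\cdot\alpha_k-\delta-\tau|\alpha-\alpha_k|^2$ for $\alpha\in A_0$,

(ii) $(\Phi-h_k)(\alpha_k)\le\delta$,

(iii) $(\Phi-h_k)(\alpha_i)-(\Phi-h_k)(\alpha_k)\ge\delta/K$ for $i>k$.

We introduce some convex functions on $\mathbb R^n$, none of which depends on $c$. Each function $h+\frac\Gamma2|\cdot|^2$, $h\in\mathcal H$, is convex on $B$. Let $G$ be the supremum of all their tangent affine functions at points of $B$. Then $G$ is $2\Gamma$-Lipschitz and equals $\Phi+\frac\Gamma2|\cdot|^2$ on $B$. Put
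$$u(\alpha)=\max_{|q|\le\sigma+2\tau}\Big[q\cdot\alpha+\min_{\beta\in A_0}\big(\Phi(\beta)+\tau|\beta|^2-q\cdot\beta\big)\Big], \tag{2.6}$$
$$Q(\alpha)=\max_{|\beta|\le4}\big(2\beta\cdot\alpha-|\beta|^2\big),\qquad U=u+\tau Q,\qquad H=G+u+\Gamma Q.$$
Thus $u\le\Phi+\tau|\cdot|^2$ on $A_0$, and $Q=|\cdot|^2$ on $4B$. The functions $U$ and $H$ have Lipschitz constants at most $\sigma+10\tau$ and $13\Gamma$, respectively. Finally, put
$$\Sigma(c)=\{(\alpha,q)\in\mathbb R^{2n}\mid4\tau\alpha-c\in\partial_{4\delta}U(\alpha),\ q\in\partial_{4\delta}H(\alpha)\},$$
$$P(\alpha,c)=u(\alpha)-\tau|\alpha|^2+c\cdot\alpha.$$

**LEMMA 3.** *We have*
$$\int_{\mathbb R^n}\operatorname{vol}\Sigma(c)\,dc\le C_n\big(\Gamma(\sigma+\tau)\big)^{n/2}\delta^n. \tag{2.7}$$
*For any chain for $c$, there are pairwise disjoint sets $\Sigma_k\subset\Sigma(c)$, each of volume at least $(\delta/K)^n/C_n$, such that*
$$|P(\alpha,c)-\Phi(\alpha_k)-c\cdot\alpha_k|\le3\delta\qquad\text{for }(\alpha,q)\in\Sigma_k. \tag{2.8}$$

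*Proof.* The left side of (2.7) equals
$$\int\operatorname{vol}\partial_{4\delta}U(\alpha)\,\operatorname{vol}\partial_{4\delta}H(\alpha)\,d\alpha.$$
The Cauchy–Schwarz inequality and Lemma 2 give (2.7).

For a given chain, set $t=1/(10K)$ and
$$M_k=\{y\mid H(\alpha_k+y)+H(\alpha_k-y)-2H(\alpha_k)\le\delta\},$$
$$S_k=\partial_\delta H(\alpha_k),\qquad\Sigma_k=(\alpha_k+tM_k)\times S_k.$$
The set $M_k$ is convex and symmetric. For $|y|\le1$, the term $\Gamma Q$ contributes $2\Gamma|y|^2$ to the second difference. Since $\delta\le1\le\Gamma$, it follows that
$$|y|<1,\qquad\Gamma|y|^2\le\delta/2\qquad(y\in M_k). \tag{2.9}$$
If $D\ge0$ is convex and $H-D$ is convex, the second differences of $D$ are at most those of $H$. Hence
$$D(\alpha_k\pm y)\le2D(\alpha_k)+\delta\qquad(y\in M_k). \tag{2.10}$$

*Disjointness.* Let $\ell_k$ be the tangent affine function of $h_k+\frac\Gamma2|\cdot|^2$ at $\alpha_k$, and put $D=G-\ell_k\ge0$. Then $D\ge\Phi-h_k$ on $B$, with equality at $\alpha_k$. By (ii) and (iii),
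$$D(\alpha_k)\le\delta,\qquad D(\alpha_i)-D(\alpha_k)\ge\delta/K\quad(i>k).$$
Suppose that $z=\alpha_k+ty=\alpha_i+ty'$ with $y\in M_k$ and $y'\in M_i$. Convexity and (2.10), applied at $\alpha_k$ and at $\alpha_i$, give
$$D(z)\le(1+t)D(\alpha_k)+t\delta,$$
$$(1+t)D(\alpha_i)\le D(z)+tD(\alpha_i-y')\le D(z)+2tD(\alpha_i)+t\delta.$$
Therefore
$$(1-t)\big(D(\alpha_i)-D(\alpha_k)\big)\le2tD(\alpha_k)+2t\delta\le4t\delta.$$
This is impossible, because $4t/(1-t)<1/K$.

*Volume.* Let $D$ now be $H$ minus a supporting affine function at $\alpha_k$, with slope $q_0\in S_k$. If $y\notin M_k$, we may assume, after changing the sign of $y$, that $D(\alpha_k+y)>\delta/2$. By convexity,
$$D(\alpha_k+sy)\ge\tfrac\delta2(s-1)\qquad\text{for all real }s.$$
By the Hahn–Banach theorem, the right side extends to an affine minorant of $D$ on $\mathbb R^n$. This yields $q\in S_k$ with $(q-q_0)\cdot y=\delta/2$.

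Thus $M_k$ contains the interior of $\frac\delta2(S_k-S_k)^\circ$. Since $M_k$ is bounded, the compact convex set $S_k$ has interior points. Now (2.5) gives $\operatorname{vol}M_k\operatorname{vol}S_k\ge\delta^n/C_n$, which is the required bound for $\operatorname{vol}\Sigma_k$.

*Inclusion.* Let $\alpha=\alpha_k+y$ with $y\in M_k$. Applying (2.10) to $H$ minus an affine minorant shows that $S_k\subset\partial_{3\delta}H(\alpha)$.

Put $q_k=2\tau\alpha_k-c$, and let $a_k$ be the affine function in square brackets in (2.6) with $q=q_k$. Then $a_k\le u$, and (i) gives
$$\Phi(\alpha_k)+\tau|\alpha_k|^2-\delta\le a_k(\alpha_k)\le u(\alpha_k)\le\Phi(\alpha_k)+\tau|\alpha_k|^2. \tag{2.11}$$
By (2.10),
$$0\le u(\alpha)-a_k(\alpha)\le3\delta, \tag{2.12}$$
so $q_k\in\partial_{3\delta}u(\alpha)$. By (2.9), the tangent to $\tau Q$ at $\alpha+y$ lies $\tau|y|^2\le\delta/2$ below $\tau Q$ at $\alpha$. Its slope is $2\tau(\alpha+y)$. Adding the two slopes, we get
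$$4\tau\alpha-c=q_k+2\tau(\alpha+y)\in\partial_{4\delta}U(\alpha).$$
Hence $\Sigma_k\subset\Sigma(c)$. Finally,
$$a_k(\alpha)-\tau|\alpha|^2+c\cdot\alpha=a_k(\alpha_k)-\tau|\alpha_k|^2+c\cdot\alpha_k-\tau|y|^2.$$
Together with (2.9), (2.11) and (2.12), this gives (2.8). ∎

## 3. THE PROBLEM WITH A PERTURBED OBJECTIVE

In this section $f$, $\phi$ and the constraints are fixed, and only $c$ varies.

**THEOREM 1.** *Under the assumptions of Section 1, let $c$ be uniformly distributed in $\sigma B$, where $0<\sigma\le1$. There is a constant $C=C(n,L,\mu)$ such that, for $0<\varepsilon\le1$:*

(i) *for stationary runs, $\mathbb E\,N(\varepsilon)\le C\sigma^{-n}\log(2/\varepsilon)$;*

(ii) *for global runs, assuming (1.3), $\mathbb E\,N(\varepsilon)\le C\sigma^{-n/2}\log(2/\varepsilon)$.*

*Under (1.3), the mean size of a smallest $\varepsilon$-reference is also $O(\sigma^{-n/2}\log(2/\varepsilon))$.*

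*Proof.* Let $\mathcal H$ consist of the cuts with the term $c\cdot\alpha$ omitted, so that $F=\Phi+c\cdot\alpha$. Let $\eta\le1/2$. By Lemma 1, the class of $\eta$ in any run gives a chain for $c$, with
$$A_0=A,\qquad\Gamma=\Lambda,\qquad\delta=3\eta/2,\qquad K=6.$$
By Lemma 3, this class has at most
$$J_\eta(c)=C_n\eta^{-n}\operatorname{vol}\Sigma(c) \tag{3.1}$$
members. The set $\Sigma(c)$ does not depend on the run. The function $J_\eta$ is Borel, since the set of triples $(c,\alpha,q)$ with $(\alpha,q)\in\Sigma(c)$ is closed. By (2.7),
$$\mathbb E\,J_\eta\le C_n\big(\Lambda(\sigma+\tau)\big)^{n/2}\sigma^{-n}.$$
This is $O(\sigma^{-n})$ for $\tau=\Lambda$ and $O(\sigma^{-n/2})$ for $\tau=0$, uniformly in $\eta$.

Lemma 1 bounds the number of gaps exceeding $1/2$. The remaining gaps exceeding $\varepsilon$ lie in the classes of $O(\log(2/\varepsilon))$ numbers $\eta=\frac12(2/3)^i$. Summation proves (i) and (ii).

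For the last assertion, take a global run that starts with one point and adds at most two at each step. By (2.4), the first $Y_k$ with $e_k\le\varepsilon$ is an $\varepsilon$-reference. It has at most $2N(\varepsilon)+1$ points. ∎

*Remark.* A Lipschitz convex function on $B$ is the maximum of a compact family of affine functions, which become positive on adding a constant. Theorem 1(ii) therefore applies to Kelley's method for any such function with a random linear term added. Taking $r=0$ gives the method of Blankenship and Falk with a random linear objective.

The next theorem shows that both exponents, and the logarithm, are needed.

**THEOREM 2.** *For each $n$ there are $\sigma_n,\gamma_n>0$ with the following property. For every $0<\sigma\le\sigma_n$ there are two problems, with $m=0$, $A=B$, $L=11$ and $X$ an interval, such that for all $|c|\le\sigma$ and $0<\varepsilon\le\sigma^4$:*

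(i) *the first has a stationary run, adding one point at each step, in which every $\alpha_k$ is a local minimizer of the finite problem and $e_k>\varepsilon$ for all $k\le\gamma_n\sigma^{-n}\log(1/\varepsilon)$;*

(ii) *every $\varepsilon$-reference of the second has at least $\gamma_n\sigma^{-n/2}\log(1/\varepsilon)$ points.*

*Proof.* We take $X=B$. Composition with a continuous map of an interval onto $B$ then gives the stated form. Both problems have
$$r(x,\alpha)=10+W(\alpha)-|x-\alpha|^2,$$
where $0\le W\le1$ and the first and second derivatives of $W$ have norm at most $1$. The residual is positive, so
$$F(\alpha)=10+W(\alpha)+c\cdot\alpha,\qquad F_Y(\alpha)=F(\alpha)-\operatorname{dist}(\alpha,Y)^2.$$

We first prove a covering estimate. Suppose that $0<\lambda\le1/32$ and
$$\operatorname{dist}(\alpha,Y)^2\le\lambda|\alpha-\alpha^*|^2+\varepsilon\qquad\text{whenever }|\alpha-\alpha^*|\le R_0. \tag{3.2}$$
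Let $R=8^{-i}R_0$, with $i\ge0$ and $\lambda R^2\ge\varepsilon$. Every point of the shell $R/2\le|\alpha-\alpha^*|\le R$ lies within $\sqrt{2\lambda}\,R\le R/4$ of $Y$. Comparing volumes, we find at least $\frac12(2\lambda)^{-n/2}$ points of $Y$ in the shell $R/4\le|\alpha-\alpha^*|\le5R/4$. These larger shells are disjoint for different $i$. Hence $Y$ has at least
$$\tfrac12(2\lambda)^{-n/2}\log_{64}(\lambda R_0^2/\varepsilon) \tag{3.3}$$
points within $5R_0/4$ of $\alpha^*$.

For (ii), take $W=\sigma|\alpha|^2$. Then $F=V+\sigma|\alpha-\alpha^*|^2$, where $\alpha^*=-c/(2\sigma)$ and $|\alpha^*|\le1/2$. An $\varepsilon$-reference satisfies (3.2) with $\lambda=\sigma$ and $R_0=1/2$, and (3.3) gives the result.

For (i), put $l=64\sigma$ and
$$W(\alpha)=\frac{l^2}{16}\sum_{j=1}^n\big(1-\cos(\alpha_j/l)\big).$$
For each $z\in\mathbb Z^n$, the function $F$, extended to $\mathbb R^n$ by the same formula, has a critical point $\alpha^z$ whose coordinates differ from those of $2\pi lz$ by at most $l\arcsin(1/4)$. On the ball $B_z$ of radius $l/2$ about $\alpha^z$, its Hessian lies between $I/32$ and $I/16$. Therefore
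$$|\alpha-\alpha^z|^2/64\le F(\alpha)-F(\alpha^z)\le|\alpha-\alpha^z|^2/32,\qquad\alpha\in B_z. \tag{3.4}$$
For small $\sigma$, at least $\sigma^{-n}/C_n$ of these balls lie in the interior of $B$, and we consider only those. The concentric balls of radius $5l/8$ are disjoint.

Let $Y_1$ be a maximal $(l/20)$-separated subset of $B$. It has at most $C_n$ points in each enlarged ball. For $Y\supset Y_1$, (3.4) shows that on the boundary of $B_z$
$$F_Y\ge F(\alpha^z)+l^2/256-l^2/400>F_Y(\alpha^z).$$
Thus a minimizer of $F_Y$ on $B_z$ is interior. It is a local minimizer of the finite problem, and so satisfies (1.4).

As long as $\min_{B_z}F_{Y_k}<F(\alpha^z)-\varepsilon$ for some $z$, let $\alpha_k$ attain this minimum, and adjoin the point $x=\alpha_k$. Then $e_k>\varepsilon$, and (1.2) holds. When no such $z$ remains, (3.2) holds in every $B_z$ with $\lambda=1/32$ and $R_0=l/2$. By (3.3), at least $\log(1/\varepsilon)/C_n$ points have been added in each enlarged ball, provided that $\sigma$ is small and $\varepsilon\le\sigma^4$. Summing over $z$ proves (i). ∎

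*Remark.* In the second problem, no finite set gives the exact optimal value for any $|c|\le\sigma$. With $W=0$ and $c=0$, an $\varepsilon$-reference needs at least $\varepsilon^{-n/2}$ points. Thus no logarithmic bound holds for all unperturbed problems.

## 4. THE PROBLEM WITH PERTURBED DATA

We now return to the Chebyshev objective and use the perturbation (1.5). It changes $f$ by a combination of the components of $\psi$, and changes $\phi$ by a term linear in $\alpha$. A linear family therefore remains linear.

The functions $\psi$ must be able to reproduce the signs of the error near its extrema. We assume that there is $\rho\in(0,1]$ such that, for each $\alpha\in A$, some unit vector $\xi\in\mathbb R^d$ satisfies
$$\theta\,\xi\cdot\psi(x)\ge\rho\quad\text{whenever}\quad\theta\,r(x,\alpha)\ge\|r(\alpha)\|-\rho,\qquad\theta=\pm1. \tag{4.1}$$

If $X\subset\mathbb R^s$ and $\rho_0=\min_A\|r(\alpha)\|>0$, a suitably scaled basis of the polynomials of sufficiently high degree has this property. Indeed, by compactness and the Weierstrass theorem, all the functions $r(\cdot,\alpha)$ can be approximated within $\rho_0/4$ by polynomials of bounded degree with bounded coefficients. Normalizing the coefficient vectors gives (4.1).

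**THEOREM 3.** *Under the assumptions of Section 1 and (4.1), let $c=0$ and let $g$ be uniformly distributed in the ball $|g|\le\sigma$, where $0<\sigma\le\rho/16$. For stationary runs, and under (1.3) for global runs, the problem with residual $r^g$ satisfies*
$$\mathbb E\,N(\varepsilon)\le C\sigma^{-n-1}\log(2/\varepsilon),\qquad0<\varepsilon\le1,$$
*where $C=C(n,d,L,\mu,\rho)$.*

*Proof.* Cover $A$ by boundedly many sets
$$A_0=\{\alpha\in A\mid|\alpha-\alpha^0|\le\rho/(8L)\},\qquad\alpha^0\in A.$$
As in Theorem 1, it suffices to treat the class of each $\eta\le\rho/3$. We may count separately its members with $\alpha_k$ in a given $A_0$. We will bound their number by a function of $g$ whose mean is $O(\sigma^{-n-1})$.

Choose $\xi$ for $\alpha^0$ as in (4.1), and let
$$I=\{(\theta,x)\mid\theta\,r(x,\alpha^0)\ge\|r(\alpha^0)\|-\rho\}.$$
For $\alpha\in A_0$ we have $\|r^g(\alpha)-r(\alpha^0)\|\le\rho/4$. Hence $I$ contains every pair with $\theta r^g(x,\alpha)\ge\|r^g(\alpha)\|-\rho/2$. It follows that, on $A_0$, $F$ is the maximum of the cuts with $(\theta,x)\in I$. Since $e_k\le\rho/2$, the cuts $h_k$ being counted are among them.

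Write $g_0=b\xi+g_0'$ and $g_j=c_j\xi+g_j'$, with all the $g_j'$ orthogonal to $\xi$. For the rest of the proof, $c$ denotes $(c_1,\dots,c_n)$. Each of the cuts just described has the form
$$h(\alpha)=h'(\alpha)+s_h\,(b+c\cdot\alpha),\qquad s_h=\theta\,\xi\cdot\psi(x)\in[\rho,1],$$
where $h'$ depends on $g'$ but not on $b$ or $c$. For real $w$, let $\mathcal H_w$ be the family of functions $(h'-w)/s_h$, and let $\Phi_w$ be its supremum. On $A_0$, the function
$$Z(\alpha)=\Phi_w(\alpha)+c\cdot\alpha+b=\sup_h\frac{h(\alpha)-w}{s_h}$$
lies between $F(\alpha)-w$ and $(F(\alpha)-w)/\rho$.

Consider those indices being counted for which
$$w\le F(\alpha_k)\le w+\rho\eta/16. \tag{4.2}$$
They satisfy $0\le Z(\alpha_k)\le\eta/16$. Put $\tilde h_k=(h_k-w)/s_{h_k}$. By (2.1) and (2.2),
$$Z(\alpha)\ge Z(\alpha_k)-2\eta/\rho-(\tau/\rho)|\alpha-\alpha_k|^2\qquad(\alpha\in A_0),$$
$$(Z-\tilde h_k)(\alpha_k)\le\eta/16+3\eta/(4\rho)\le2\eta/\rho.$$
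For two such indices $k<i$, (2.3) and (4.2) give $h_k(\alpha_k)-h_k(\alpha_i)\ge3\eta/16$. Since $s_{h_k}\le1$,
$$(Z-\tilde h_k)(\alpha_i)-(Z-\tilde h_k)(\alpha_k)\ge-\eta/16+3\eta/16=\eta/8.$$
These indices therefore give a chain for $c$ in $\mathcal H_w$, with $\tau/\rho$ in place of $\tau$ and
$$\Gamma=\Lambda/\rho,\qquad\delta=2\eta/\rho,\qquad K=16/\rho.$$

Let $\Sigma_w(c)$ and $P_w$ be the corresponding objects of Lemma 3. They depend on $g'$ and $w$, but not on $b$. By (2.8), $|P_w(\alpha,c)+b|\le4\delta$ on each $\Sigma_k$.

Every index being counted satisfies (4.2) for $w$ in an interval of length $\rho\eta/16$ contained in $[-1,\Lambda]$. Integrating over $w$, we see that the number of these indices is at most
$$C\eta^{-n-1}\operatorname{vol}\{(w,\alpha,q)\mid-1\le w\le\Lambda,\ (\alpha,q)\in\Sigma_w(c),\ |P_w(\alpha,c)+b|\le4\delta\}. \tag{4.3}$$
The convex functions involved depend continuously on $(g',w)$, so (4.3) is a Borel function of $g$.

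Fix $g'$. Integration of the last condition in (4.3) over $b\in\mathbb R$ contributes a factor $8\delta$. By (2.7), integration over $c$ then contributes $O(\delta^n)$. Thus the integral of (4.3) over $(b,c)$ is bounded independently of $\eta$, $\sigma$ and $g'$. The vector $g'$ ranges over a ball of radius $\sigma$ and dimension $(d-1)(n+1)$. Dividing by the volume of the ball $|g|\le\sigma$, we obtain a mean of $O(\sigma^{-n-1})$. ∎

*Remark.* We do not claim that the power of $\sigma$ in Theorem 3 is optimal. The logarithm is needed, since the problems of Theorem 2 are also of the present form, with $d=1$ and $\psi=1$.

We can now pass from averages to individual perturbations. Call the data *subanalytic* if $X\subset\mathbb R^s$, $A$, and the graphs of $r$, $p_j$ and, when present, $\psi$ are globally subanalytic. This includes semialgebraic data. It also includes functions analytic near $X\times B$ when $X$ and $A$ are semialgebraic.

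**THEOREM 4.** *Under the hypotheses of Theorem 1 or Theorem 3, almost every perturbation satisfies*
$$N(\varepsilon)=O\big(\log(1/\varepsilon)\,(\log\log(1/\varepsilon))^2\big)\qquad(\varepsilon\to0).$$
*If the data are subanalytic, almost every perturbation satisfies $N(\varepsilon)=O(\log(1/\varepsilon))$, so that $\min_{i\le k}e_i$ decreases geometrically in every run of the kind considered. The constants may depend on the perturbation, but not on the run.*

*Proof.* Let $T_i$ be the Borel majorant of $N(2^{-2^i})$ obtained above. Then $\mathbb E\,T_i=O(2^i)$, so $\sum_iT_i/(2^ii^2)$ is finite almost everywhere. The first assertion follows because $N$ is nonincreasing.

For the second, let $J_\eta$ be (3.1), or the sum of (4.3) over the sets $A_0$. Fix the perturbation. All our constructions use only algebraic operations, derivatives, suprema and inequalities. Hence $J_\eta$ is a constant times a power of $\eta$ times a finite sum of volumes of globally subanalytic sets, in families parametrized by $\eta$.

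By the theorem of Comte, Lion and Rolin [6], the parameters at which such a volume is finite form a globally subanalytic set. On that set, the volume is a polynomial in globally subanalytic functions and their logarithms. It is therefore definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ [7]. By the monotonicity theorem, $J_\eta$ has a limit in $[0,\infty]$ as $\eta\to0$.

The means of $J_\eta$ are uniformly bounded, so Fatou's lemma shows that this limit is finite for almost every perturbation. For such a perturbation, the classes of all sufficiently small $\eta$ have uniformly bounded size. Lemma 1 bounds the number of remaining indices, and summation gives the result. ∎

The following linear example shows why (1.5) perturbs $\phi$ as well as $f$.

**EXAMPLE.** Let $X$ consist of a circle and an isolated point $x_*$. Take $n=2$, $m=0$, $A=B$, $c=0$, and
$$\phi(x,\alpha)=2(\alpha_1\cos x+\alpha_2\sin x)\ \text{ on the circle},\qquad\phi(x_*,\alpha)=0.$$
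Let $f$ be any function with $f(x_*)$ close to $1$ and with small $C^2$ norm on the circle. Then $V=f(x_*)$. The set $D$ of best approximations is the intersection of two convex bodies, both close to the disc of radius $1/2$ and with $C^2$ boundaries of positive curvature.

Start with $Y_1=\{x_*\}$ and add one point at each step. The solution set of the $k$th finite problem is the intersection of $B$ with at most $2(k-1)$ half-planes containing $D$. Because the boundary of $D$ contains an arc of positive curvature, some solution lies at distance at least a constant times $k^{-2}$ from $D$. Choose it as $\alpha_k$.

The error on the circle is convex in $\alpha$ and is strictly less than $V$ at $\alpha=0$. Hence $e_k$ is at least a constant times $\operatorname{dist}(\alpha_k,D)$. This global run needs at least a constant times $\varepsilon^{-1/2}$ steps, for every $f$ in a $C^2$-open set.

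## REFERENCES

1. D. O. ANDREASSEN AND G. A. WATSON, Nonlinear Chebyshev approximation subject to constraints, *J. Approximation Theory* **18** (1976), 241–250.
2. R. ARYA, S. ARYA, G. D. DA FONSECA, AND D. M. MOUNT, Optimal bound on the combinatorial complexity of approximating polytopes, *ACM Trans. Algorithms* **18** (2022).
3. J. W. BLANKENSHIP AND J. E. FALK, Infinitely constrained optimization problems, *J. Optim. Theory Appl.* **19** (1976), 261–281.
4. E. W. CHENEY, "Introduction to Approximation Theory," McGraw-Hill, New York, 1966.
5. E. W. CHENEY AND A. A. GOLDSTEIN, Newton's method for convex programming and Tchebycheff approximation, *Numer. Math.* **1** (1959), 253–268.
6. G. COMTE, J.-M. LION, AND J.-P. ROLIN, Nature log-analytique du volume des sous-analytiques, *Illinois J. Math.* **44** (2000), 884–888.
7. L. VAN DEN DRIES, A. MACINTYRE, AND D. MARKER, The elementary theory of restricted analytic fields with exponentiation, *Ann. of Math.* **140** (1994), 183–205.
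8. D. DRUSVYATSKIY, A. D. IOFFE, AND A. S. LEWIS, Generic minimizing behavior in semialgebraic optimization, *SIAM J. Optim.* **26** (2016), 513–534.
9. G. EWALD, D. G. LARMAN, AND C. A. ROGERS, The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space, *Mathematika* **17** (1970), 1–20.
10. J. FEARNLEY, P. W. GOLDBERG, A. HOLLENDER, AND R. SAVANI, The complexity of computing KKT solutions of quadratic programs, arXiv:2311.13738.
11. A. GOLDSZTEJN, Optimality conditions for multivariate Chebyshev approximation: A survey, arXiv:2310.01851.
12. R. HETTICH AND K. O. KORTANEK, Semi-infinite programming: Theory, methods, and applications, *SIAM Rev.* **35** (1993), 380–429.
13. J. E. KELLEY, JR., The cutting-plane method for solving convex programs, *J. Soc. Indust. Appl. Math.* **8** (1960), 703–712.
14. A. MUTAPCIC AND S. BOYD, Cutting-set methods for robust convex optimization with pessimizing oracles, *Optim. Methods Softw.* **24** (2009), 381–406.
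15. YU. NESTEROV, "Introductory Lectures on Convex Optimization," Kluwer, Boston, 2004.
16. R. SCHNEIDER, "Convex Bodies: The Brunn–Minkowski Theory," 2nd ed., Cambridge Univ. Press, Cambridge, 2014.
17. T. SEIDEL AND K.-H. KÜFER, An adaptive discretization method solving semi-infinite optimization problems with quadratic rate of convergence, *Optimization* **71** (2022), 2211–2239.
18. D. A. SPIELMAN AND S.-H. TENG, Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time, *J. ACM* **51** (2004), 385–463.
19. G. STILL, Discretization in semi-infinite programming: The rate of convergence, *Math. Program.* **91** (2001), 53–69.
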